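# The Exact Exponent of Congruence Relations and Saturated FDFWs for Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tsay, Turrini, Vardi and Zhang showed that right congruences saturating the language of an $n$-state Büchi automaton need $2^{\Theta(n\log n)}$ classes in the worst case. The same holds for the states of a saturated family of deterministic finite automata (FDFW). Their arguments place these numbers between $n^{(1/3-o(1))n}$ and $n^{(3+o(1))n}$. We prove that both numbers, counting leading and progress components together, are $n^{(2\pm o(1))n}$. For right congruences we obtain the sharper estimate $(n!)^2\,2^{\pm O(n)}$. The lower bound for saturated FDFWs holds over six letters and for *every* choice of leading automaton. Its proof uses a theorem of Burness and Guralnick on primitive permutation groups.

## 1 Introduction

Congruence relations have been used to complement nondeterministic Büchi automata on words (NBWs) since the work of Büchi [5]; see [18] for a recent account. For an NBW with $n$ states, the classical congruence has up to $3^{n^2}$ classes [17]. Breuers, Löding and Olschewski [4] showed that this approach can also produce complements with $2^{O(n\log n)}$ states.

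Li, Tsay, Turrini, Vardi and Zhang [11] replaced the classical congruence by a family of right congruences. A leading congruence classifies the prefix $u$ of a word $uv^\omega$, and a progress congruence attached to the class of $u$ classifies the period $v$. Such a family induces a saturated *family of deterministic finite automata on words* (FDFW) [1]. The main theorem of [11] says that the size $2^{O(n\log n)}$ of their family is asymptotically optimal.

This optimality holds up to a constant factor in the exponent. The upper bound proved in [11] is $n^n+n^{2n}(n+1)^n2^n$. The lower bound combines Yan's bound for complementation [19] with a cubic translation from saturated FDFWs to NBWs, and so gives $n^{(1/3-o(1))n}$. By comparison, the cost of complementation is about $(0.76n)^n$ and is known up to a polynomial factor [14,19]. We are not aware of any work that determines the exponent for right congruences or for saturated FDFWs.

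*Contribution.* We show that the exponent is $2$ in both models. First, we give a saturating family of right congruences of size $O(2^nn^{2n})$ for every NBW (Lemma 1). Second, we present NBWs over six letters for which every saturating family has at least $((n-3)!)^2$ classes (Theorem 1). Finally, we prove that every saturated FDFW for these NBWs has $n^{(2-o(1))n}$ states in total (Theorem 3). This last bound is the main work of the paper, since the progress automata of an FDFW are unconstrained on words that do not loop in the leading automaton. Theorem 4 collects the results.

Proofs omitted from the main text are in Appendix A.

## 2 Preliminaries

We write $[r]=\{1,\dots,r\}$. Logarithms are binary unless another base is shown. The symmetric and alternating groups on $[r]$ are $\mathrm{Sym}(r)$ and $\mathrm{Alt}(r)$.

**NBWs.** An NBW over $\Sigma$ is a tuple $\mathcal A=(Q,Q_0,\delta,F)$ with initial states $Q_0$, transition function $\delta:Q\times\Sigma\to2^Q$ and accepting states $F$. Its language $\mathcal L(\mathcal A)$ consists of the $\omega$-words with a run from $Q_0$ that visits $F$ infinitely often.

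**Congruence Relations.** A *right congruence* is an equivalence $\sim$ on $\Sigma^*$ such that $x\sim y$ implies $xv\sim yv$. Its number of classes is $|{\sim}|$. The following condition is the one in the main theorem of [11].

**Definition 1 (Saturating family).** A *family* consists of a right congruence $\sim$ and a right congruence $\approx_u$ for each class $[u]_\sim$. Its *size* is $|{\sim}|+\sum_{[u]}|{\approx_u}|$. It *saturates* $L\subseteq\Sigma^\omega$ if, whenever $v\in\Sigma^+$ and $uv\sim u$, the language $[u]_\sim[v]_{\approx_u}^\omega$ is contained in $L$ or disjoint from $L$.

**FDFWs.** Our deterministic finite automata (DFWs) are complete, and all their states are reachable. We write $s\cdot v$ for the state reached from $s$ on $v$, and $\mathcal D(v)$ for the state reached from the initial state of $\mathcal D$. The word $v$ *fixes* $s$ if $s\cdot v=s$.

**Definition 2 (Saturated FDFW [1]).** An FDFW $\mathcal F=(\mathcal M,\{\mathcal N_q\})$ has a leading DFW $\mathcal M$ and a progress DFW $\mathcal N_q$ for each state $q$ of $\mathcal M$. The states of these DFWs are called *macrostates*, and $|\mathcal F|=|\mathcal M|+\sum_q|\mathcal N_q|$. We call $\mathcal F$ a *saturated FDFW for $L$* if, whenever $v\in\Sigma^+$ fixes $q=\mathcal M(u)$,
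$$\mathcal N_q\text{ accepts }v\iff uv^\omega\in L .$$

Exchanging accepting and rejecting macrostates complements $L$. All our bounds therefore apply equally to $\mathcal L(\mathcal A)$ and to its complement.

Let $\mathrm{rc}(n)$ be the maximum, over all $n$-state NBWs $\mathcal A$, of the least size of a family saturating $\mathcal L(\mathcal A)$. Define $\mathrm{fd}(n)$ in the same way for saturated FDFWs. A saturating family of finite size induces a saturated FDFW whose macrostates are its classes: a class of $\approx_u$ is accepting if it contains a nonempty $v$ with $uv\sim u$ and $uv^\omega\in L$. Hence $\mathrm{fd}(n)\le\mathrm{rc}(n)$.

## 3 Tight Bounds for Congruence Relations

We give the upper bound in Sect. 3.1. In Sect. 3.2 we introduce the NBWs used for both lower bounds, and prove the one for congruences.

### 3.1 Smaller Congruence Relations for NBWs

Fix an NBW $\mathcal A$ with $n$ states. A *ranking* is a map $\rho:Q\to\{0,\dots,n\}$ whose positive values form an initial segment of $[n]$. The *profile* of a run $q_0\cdots q_l$ with $\rho(q_0)>0$ is $(\rho(q_0),\beta_1,\dots,\beta_l)$, where $\beta_i=1$ if $q_i\in F$ and $\beta_i=0$ otherwise. Its *value* is $2\rho(q_0)$ if all $\beta_i$ are zero, and $2\rho(q_0)+1$ otherwise.

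Given a word $v$, assign to each state the lexicographically greatest profile of a run on $v$ that ends in it. Let $\rho\cdot v$ be the ranking that orders the states by these profiles. Let $\mathrm{val}_{\rho,v}(r)$ be the value of the profile assigned to $r$. Both are $0$ at states that receive no profile.

**Definition 3.** Let $\rho_0$ be the indicator function of $Q_0$. Put $u\sim u'$ iff $\rho_0\cdot u=\rho_0\cdot u'$. For $\rho=\rho_0\cdot u$, put $v\approx_uv'$ iff $\mathrm{val}_{\rho,v}=\mathrm{val}_{\rho,v'}$.

**Lemma 1 (Saturation Lemma).** *These relations form a family that saturates $\mathcal L(\mathcal A)$ and has size at most $(n+1)^n\bigl(1+(2n+1)^n\bigr)$.*

*Remark 1.* This is a small modification of the construction in [11], which builds on the profiles of Fogarty et al. [8]. The progress congruences of [11] also record the preorder reached after $v$. Lemma 1 shows that saturation holds without it.

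### 3.2 A Matching Lower Bound

The following NBWs are a fixed-alphabet variant of the full automata used by Yan [19].

**Definition 4.** For $n\ge5$, the NBW $\mathcal A_n$ has states $V\cup\{\iota,f\}$, where $V=\{0,\dots,n-3\}$. Its only initial state is $\iota$ and its only accepting state is $f$. Every letter leads from $\iota$ to all of $V\cup\{\iota\}$. The other transitions of the six letters are as follows.

- $\mathsf a_1$ and $\mathsf a_2$ act on $V$ as two generators of its symmetric group.
- $\mathsf a_3$ is the identity on $V$ together with $0\to1$.
- $\mathsf a_4$ is the identity on $V\setminus\{0\}$.
- $\mathsf a_5$ adds $0\to f$ to $\mathsf a_4$, and $\mathsf a_6$ adds $f\to0$ to $\mathsf a_4$.

We write $L_n=\mathcal L(\mathcal A_n)$.

A *program* is a word in $\{\mathsf a_1,\mathsf a_2,\mathsf a_3,\mathsf a_4,\mathsf a_5\mathsf a_6\}^*$. Its *graph* has vertex set $V$ and an edge $x\to y$ if some run on the program leads from $x$ to $y$. The edge is *accepting* if some such run visits $f$, and *plain* otherwise. No run on a nonempty program ends in $f$, so graphs compose under concatenation. A run can also wait in $\iota$ and then enter any vertex. Hence, for every word $u$ and nonempty program $v$,
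$$uv^\omega\in L_n\iff\text{the graph of }v\text{ has a cycle containing an accepting edge.}\tag{1}$$

Conjugating by permutations gives three kinds of programs, each modifying the identity graph. The program $\mathrm{copy}(x,y)$ adds a plain edge $x\to y$. The program $\mathrm{del}(x)$ removes the loop at $x$, and $\mathrm{acc}(x)$ makes that loop accepting. Every partial injection of $V$ is also the graph of a program.

Given an FDFW, write $v\equiv w$ if the programs $v,w$ have the same graph, including accepting edges, and act equally on all macrostates. Programs modulo $\equiv$ form a finite monoid. A program $w$ is *idempotent* if $ww\equiv w$. We use three standard facts.

- **(I1)** There is $\kappa\ge1$ such that $v^\kappa$ is idempotent for every program $v$.
- **(I2)** If $v$ ends with an idempotent $w$, then $w$ fixes every macrostate of the form $s\cdot v$. In particular, $w$ fixes every macrostate that $v$ fixes.
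- **(I3)** Every nonempty set $\mathcal S$ of programs closed under concatenation contains a *minimal idempotent* $e$: one for which $e\mathcal Se$ is a group modulo $\equiv$, with identity $e$. Thus $(eve)^\kappa\equiv e$ for all $v\in\mathcal S$.

For (I3), take an idempotent in the minimal ideal of the finite semigroup $\mathcal S/{\equiv}$.

Now choose a set $T\subsetneq V$, whose elements we call *tokens*, and a linear order $\pi$ on $T$. A program is *descending* if all its edges start in $T$, and every edge $x\to y$ between tokens has $y\le_\pi x$. It is *neutral* if, in addition, every token has a plain loop. Both classes are closed under concatenation.

The only cycles of a descending program are loops at tokens. In a product of descending programs, a token has a loop exactly when it has one in every factor. That loop is accepting exactly when it is accepting in some factor.

Let $E^\pi$ be a minimal idempotent of the neutral programs. For a neutral $v$, put $\overline v=E^\pi(E^\pi vE^\pi)^{\kappa-1}$. By (I3),
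$$\overline v\text{ and }v\overline v\text{ are neutral, and }v\overline v\text{ fixes every macrostate that }E^\pi\text{ fixes.}\tag{2}$$

**Theorem 1.** *Every family saturating $L_n$ has size at least $((n-3)!)^2$.*

Michel's lower bound for complementation [12] shows that a state must determine one order of the tokens. A progress class must determine two: the order at the start of the period and the current order.

## 4 A Tight Lower Bound for Saturated FDFWs

The proof of Theorem 1 replaces a prefix of a period by an equivalent word. In an FDFW, the new period need not fix the leading macrostate, and then nothing is required of it. Multiplying every progress DFW by $\mathcal M$, as in [3], removes this problem but costs a factor $|\mathcal M|$. Moreover, enlarging the leading DFW can make the progress DFWs exponentially smaller [9].

We therefore count different objects: pairs of a token order and a *schedule* for deleting the tokens. Each pair yields a sequence of nested loops at some leading macrostate $q$. We show that $q$ can be shared by few orders, and by not many more than $|\mathcal N_q|$ schedules.

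Throughout this section, $\mathcal F=(\mathcal M,\{\mathcal N_q\})$ is a saturated FDFW for $L_n$. Fix an integer $b>28$ and let $p$ be the least prime above $4b^{28}$. Implicit constants depend only on $b$, and $n$ is sufficiently large in terms of $b$. Let $m=b^d$ be the largest power of $b$ not exceeding $n/\log n$, and put
$$g=\left\lfloor\frac{n-2}{m}\right\rfloor-p-2,\qquad k=mg,\qquad\theta=\frac{\log b}{\log(b/28)}.$$
Then $m=\Theta(n/\log n)$, $g=\Theta(\log n)$ and $k=(1-o(1))n$.

The elements of $H=\{0,\dots,m-1\}$ are called *heights*. Partition $V$ into a set $T$ of $k$ tokens, $mp$ *slots* $\langle i,\alpha\rangle$ with $i\in H$ and $\alpha\in[p]$, and at least $2m$ *scratch* vertices. Given an order $\pi$ on $T$, name the tokens $(i,j)\in H\times[g]$ so that $\pi$ is the lexicographic order. The token $(i,j)$ has height $i$ and *layer* $j$. The slot $\langle i,\alpha\rangle$ has height $i$. The constructions below are made separately for each $\pi$, which we usually omit from the notation.

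### 4.1 Marking Programs

We first build programs that create one accepting loop and that a small progress DFW can rarely distinguish from a neutral program.

**Definition 5.** A program $v$ is *valid* if the following hold.

1. It has no accepting edge, and no edge from a scratch vertex to a token or slot.
2. No edge among the tokens and slots increases the height.
3. The edges among them that preserve the height are exactly the loops at all tokens and, for each $i\in H$, the edges of a permutation $\phi_i(v)\in\mathrm{Sym}(p)$ of the slots of height $i$.

Valid programs are closed under concatenation, and $(\phi_i)_{i\in H}$ is a homomorphism onto $\mathrm{Sym}(p)^H$. Let $e$ be a minimal idempotent of the valid programs, and let $G$ be its group from (I3). Every $\phi_i(e)$ is the identity, so $G$ also maps onto $\mathrm{Sym}(p)^H$.

In each progress DFW, $G$ permutes the macrostates fixed by $e$. An *orbit* means an orbit of this action.

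**Definition 6.** An orbit $X$ *watches* the height $i$ if $\phi_i(\gamma)$ is the identity for every $\gamma\in G$ that fixes $X$ pointwise. We write $W(X)$ for the set of heights watched by $X$.

**Lemma 2.** *There are programs $\mathrm{idle}_j$ for $j\in[g]$ and $\mathrm{mark}_a$ for $a\in T$ with the following properties.*

1. *$\mathrm{idle}_j$ is neutral.*
2. *$\mathrm{mark}_a$ is descending, with an accepting loop at $a$ and plain loops at all other tokens.*
3. *For every layer $j$ and macrostate $s$ of a progress DFW, that DFW has an orbit $X$ such that $s\cdot\mathrm{mark}_{(i,j)}=s\cdot\mathrm{idle}_j$ for all $i\notin W(X)$.*

### 4.2 The Cost of Watching

Watching is a property of a whole orbit, and a single macrostate of the orbit may carry no information about the slots. To pass from single macrostates to orbits we use the following result, which depends on the classification of finite simple groups.

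**Theorem 2 (Burness and Guralnick [6, Corollary 2]).** *Let $G$ be a finite primitive permutation group and let $\gamma\in G$ have prime order $p$. Then either $\gamma$ fixes at most a fraction $(p+1)^{-1/2}$ of the points, or $\mathrm{Alt}(r)^t\le G\le\mathrm{Sym}(r)\wr\mathrm{Sym}(t)$ in the product action on $t$-tuples of $\ell$-subsets of $[r]$, where $t\ge1$ and $1\le\ell<r/2$.*

**Lemma 3.** *Let $p\ge5$ be prime and let a finite group $G$ act transitively on $X$. Let $\phi:G\to\mathrm{Sym}(p)$ be a homomorphism that is trivial on the kernel of the action and whose image contains $\mathrm{Alt}(p)$. If $\phi(\gamma)$ is a $p$-cycle, then $\gamma$ fixes at most $|X|/\sqrt{p+1}$ points.*

An *interval of depth $l$*, for $0\le l\le d$, is the set of heights with prescribed first $l$ digits, when written with $d$ digits in base $b$. For $W\subseteq H$, let $\mu_l(W)$ be the fraction of the $b^l$ intervals of depth $l$ that meet $W$. The *spread* of $W$ is
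$$D(W)=\sum_{l=0}^d\mu_l(W).$$
For example, $w$ evenly spaced heights have spread about $\log_bw$.

**Lemma 4.** *Every orbit $X$ in a progress DFW $\mathcal N$ satisfies $b^{kD(W(X))}\le2^{O(n)}|\mathcal N|^\theta$.*

Informally, $\mathcal N$ must remember where each of the $k$ tokens lies among the watched heights. Otherwise a program can save two tokens in scratch vertices and use their places to exchange two slots unnoticed.

### 4.3 Counting Macrostates

A listing of $H$ at the times $0,\dots,m-1$ is a *net* if, for every $0\le l\le d$, each interval of depth $l$ has exactly one element listed in each time block $\{rb^l,\dots,(r+1)b^l-1\}$. These are the $(0,d,2)$-nets in base $b$ [13]. The next bound comes from their known recursive construction (cf. [10]).

**Lemma 5.** *There are at least $(b/3)^{dm}$ nets.*

A *schedule* lists all tokens, layer by layer from $1$ to $g$, so that the heights within each layer form a net.

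**Definition 7.** We define an idempotent $E_\sigma$ for each prefix $\sigma$ of a schedule. For the empty prefix it is $E^\pi$. If $\sigma a$ is a prefix of a schedule and $a$ has layer $j$, put
$$\begin{aligned}
R_\sigma&=(E_\sigma\,\mathrm{idle}_j\,E_\sigma)^\kappa,\\
A_{\sigma a}&=\bigl(R_\sigma\,\mathrm{mark}_a\,E_\sigma\,(E_\sigma\,\mathrm{idle}_j\,E_\sigma)^{\kappa-1}R_\sigma\bigr)^\kappa,\\
E_{\sigma a}&=(A_{\sigma a}\,\mathrm{del}(a)\,A_{\sigma a})^\kappa .
\end{aligned}$$
For a schedule $\tau$, a leading macrostate *serves* $(\pi,\tau)$ if it is fixed by the program $E_\tau$ built for $\pi$.

The layer $j$ is determined by $\sigma$, so $R_\sigma$ does not depend on $a$. All these programs are descending. By induction, $E_\sigma$ and $R_\sigma$ have no loop at the tokens of $\sigma$ and plain loops at all other tokens. The same holds for $A_{\sigma a}$, except that its loop at $a$ is accepting.

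Each of $R_\sigma$, $A_{\sigma a}$ and $E_{\sigma a}$ ends with the idempotent defined just before it. By (I2), a macrostate fixed by one of these programs is fixed by all the earlier ones along its prefix, down to $E^\pi$.

**Lemma 6.** *A leading macrostate $q$ is fixed by $E^\pi$ for at most $\bigl(\log(|\mathcal M|\,|\mathcal N_q|)/m\bigr)^k$ orders $\pi$.*

**Lemma 7.** *For each order $\pi$, a leading macrostate $q$ serves $(\pi,\tau)$ for at most $(\log n)^{O(n)}|\mathcal N_q|^\theta$ schedules $\tau$.*

The idea behind Lemma 7 is that once a token could have been deleted next, its height must be watched until it is deleted. If many schedules are served, these waiting times are long. The net property turns long waiting times into large spread, which Lemma 4 bounds.

**Theorem 3.** *For every $\varepsilon>0$ and all sufficiently large $n$, every saturated FDFW for $L_n$ has at least $n^{(2-\varepsilon)n}$ macrostates.*

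*Proof.* We may assume $|\mathcal F|\le n^{2n}$. The bound in Lemma 6 is then $(\log n)^{O(n)}$. By Lemma 5 there are at least $k!\,(b/3)^{dk}$ pairs $(\pi,\tau)$, and each is served by $\mathcal M(E_\tau)$. Lemmas 6 and 7, together with $\theta\ge1$, give
$$k!\,(b/3)^{dk}\le(\log n)^{O(n)}\sum_q|\mathcal N_q|^\theta\le n^{o(n)}|\mathcal F|^\theta .$$
The left side is $k!\,m^{k(1-\log_b3)}=n^{(2-\log_b3-o(1))n}$. As $b$ grows, $(2-\log_b3)/\theta$ tends to $2$. It suffices to choose $b$ so that this number exceeds $2-\varepsilon$. ∎

*Remark 2.* Counting nested loops by the order in which events are added is familiar from lower bounds for appearance records and parity automata [7,16]. Here the information may be divided between the leading DFW and a progress DFW, and Lemmas 4 and 7 control that division. Extracting a group at a minimal idempotent is a classical semigroup technique; see [2] for a recent use in a state lower bound. For comparison, every $n$-state NBW has an equivalent deterministic Rabin automaton with $n^n2^{O(n)}$ states [15]. By Theorem 3, saturated FDFWs can need almost the square of that number.

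Lemma 1 and Theorems 1 and 3 give our main result.

**Theorem 4.** *We have*
$$n^{(2-o(1))n}\le\mathrm{fd}(n)\le\mathrm{rc}(n)\le(n+1)^n\bigl(1+(2n+1)^n\bigr),$$
*and $\mathrm{rc}(n)\ge((n-3)!)^2$ for $n\ge5$. Both lower bounds hold over an alphabet of six letters.*

## 5 Concluding Remarks

We have shown that translating $n$-state NBWs into saturating families of right congruences, or into saturated FDFWs, costs $2^{(2\pm o(1))n\log n}$ in total size in the worst case. For congruences, a factor $2^{O(n)}$ remains between the bounds. For saturated FDFWs the remaining factor is $n^{o(n)}$, and we do not know whether it can be reduced to $2^{O(n)}$. Our proof uses saturation and does not cover FDFWs without this property. It would also be interesting to prove Lemma 3, or a weaker version with any bound tending to zero in $p$, without the classification of finite simple groups.

## A Proofs

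### A.1 Proofs in Section 3

**Proof of Lemma 1.** The greatest profile of a state after $va$ extends the greatest profile among its $a$-predecessors after $v$. Hence $\rho\cdot va=(\rho\cdot v)\cdot a$, and $\sim$ is a right congruence.

The value is a nondecreasing function of the profile. So $\mathrm{val}_{\rho,va}(r)$ is the maximum of $\mathrm{val}_{\rho,v}$ over the $a$-predecessors of $r$, increased by one if this maximum is positive and even and $r\in F$. Thus $\approx_u$ is a right congruence. There are at most $(n+1)^n$ rankings, and values lie in $\{0,2,3,\dots,2n+1\}$. This gives the size bound.

For saturation, let $\rho=\rho_0\cdot u=\rho\cdot v$, with positive ranks $1,\dots,c$. The states of positive rank are exactly those reachable from $Q_0$ on any word of $[u]_\sim$. States of the same rank $i\in[c]$ have the same profile after $v$, and hence a common value $\nu(i)\in\{2,\dots,2c+1\}$. The function $\nu$ is nondecreasing. It takes each even value at most once, because an even value determines the profile.

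Consider $w=u'v_1v_2\cdots$ with $u'\sim u$ and all $v_t\approx_uv$. We show that membership of $w$ depends only on $\nu$.

Suppose that $\nu(i)=2i+1$ for some $i$. On each $v_t$, every state of rank $i$ is reached from a state of rank $i$ by a run that enters $F$. König's lemma gives an accepting run on $w$.

Otherwise we claim that $\nu(i)\le2i$ for all $i$. If $i$ were the largest counterexample, then $\nu(i)\ge2i+2$, so $i<c$ and
$$2i+2\le\nu(i)\le\nu(i+1)\le2i+2 .$$
This repeats an even value, which proves the claim. Now follow any run on $w$ from $Q_0$. Its states at the boundaries of the $v_t$ have positive rank. By the claim, this rank never decreases, and it increases across every $v_t$ on which the run enters $F$. So $w$ is rejected. ∎

**Proof of Theorem 1.** We may assume that the family has finite size, and apply Sect. 3.2 to its induced FDFW. Let $T=V\setminus\{z\}$ for some vertex $z$.

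For an order $\pi$ on $T$, let $\mathrm{down}_\pi$ be $\mathrm{del}(z)$ followed by the programs
$$\mathrm{copy}(x,z)\,\mathrm{acc}(z)\,\mathrm{copy}(z,y)\,\mathrm{del}(z)\qquad(y<_\pi x).$$
Its edges are the plain loops on $T$ and the accepting edges $x\to y$ for $y<_\pi x$. If $\pi\ne\pi'$, then $\mathrm{down}_\pi\mathrm{down}_{\pi'}$ has loops at all tokens, and at least one of them is accepting.

For orders $\pi,\sigma$, let $t_{\pi\sigma}$ be a program that permutes $T$ by the order isomorphism from $\pi$ to $\sigma$. Put $w_{\pi\sigma}=\mathrm{down}_\pi\,t_{\pi\sigma}\,\mathrm{down}_\sigma$. Associate with $(\pi,\sigma)$ the leading class of $E^\pi$, together with the class of $w_{\pi\sigma}$ in its progress congruence. It suffices to prove that this assignment is injective.

Suppose that distinct pairs $(\pi,\sigma)$ and $(\pi',\sigma')$ receive the same classes. The program $w=w_{\pi\sigma}w_{\sigma\pi}$ is neutral for $\pi$. Put
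$$u=E^\pi,\qquad v=w_{\pi\sigma}w_{\sigma\pi}\overline w,\qquad v'=w_{\pi'\sigma'}w_{\sigma\pi}\overline w .$$
By (1) and (2), we have $uv\sim u$ and $uv^\omega\notin L_n$. Also $v'\approx_uv$, so saturation gives $u(vv')^\omega\notin L_n$.

However, the graph of $vv'$ contains the graph of
$$(\mathrm{down}_\pi\mathrm{down}_{\pi'})\;t_{\pi'\sigma'}\;(\mathrm{down}_{\sigma'}\mathrm{down}_\sigma)\;t_{\sigma\pi},$$
including its accepting edges. It therefore contains a permutation of $T$ with an accepting edge. Every edge of a permutation lies on a cycle, which contradicts (1). ∎

### A.2 Proofs in Section 4.1

We use the following observation. Let $\phi$ be a homomorphism from a group to $\mathrm{Sym}(p)$, where $p\ge5$.

> $(\ast)$ If the images of two normal subgroups $K,K'$ both contain $\mathrm{Alt}(p)$, then so does the image of $K\cap K'$.

Indeed, $K\cap K'$ contains the commutator subgroup $[K,K']$, and $\mathrm{Alt}(p)$ is perfect.

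**Proof of Lemma 2.** Fix a height $i$. Consider the kernels of the actions of $G$ on all orbits, in all progress DFWs, that do not watch $i$. Consider also the kernels of $\phi_{i'}$ for $i'\ne i$. Each is a normal subgroup of $G$ with nontrivial image under $\phi_i$. That image is normal in $\mathrm{Sym}(p)$, so it contains $\mathrm{Alt}(p)$.

By $(\ast)$, the intersection of these kernels has an element whose image under $\phi_i$ sends $1$ to $2$. Represent it by a valid program $u_i$, so that $eu_i\equiv u_i$.

Let $\mathrm{in}_j$ delete all vertices outside $T$ and then execute $\mathrm{copy}((i,j),\langle i,1\rangle)\,\mathrm{acc}(\langle i,1\rangle)$ for every $i\in H$. Let $\mathrm{out}_j$ execute $\mathrm{copy}(\langle i,2\rangle,(i,j))$ for every $i\in H$. Define
$$\mathrm{idle}_j=\mathrm{in}_j\,e\,\mathrm{out}_j,\qquad\mathrm{mark}_{(i,j)}=\mathrm{in}_j\,u_i\,\mathrm{out}_j .$$

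In both programs all edges start in $T$. A path between tokens either loses height or preserves it in all three factors. In the latter case there are two possibilities. It may follow the plain loops at one token. Or it may be an accepting path
$$(i',j)\to\langle i',1\rangle\to\langle i',2\rangle\to(i',j).$$
Such a path exists only in $\mathrm{mark}_{(i,j)}$, and there exactly for $i'=i$. This proves items 1 and 2.

For item 3, let $X$ be the orbit of $s\cdot\mathrm{in}_je$. If $i\notin W(X)$, then $u_i$ fixes $X$ pointwise. Hence $s\cdot\mathrm{in}_ju_i=s\cdot\mathrm{in}_jeu_i=s\cdot\mathrm{in}_je$. ∎

### A.3 Proofs in Section 4.2

**Proof of Lemma 3.** We may assume that the action is faithful. Then $|X|>1$, and we use induction on $|X|$. Recall that every nontrivial normal subgroup of $\mathrm{Alt}(p)$ or $\mathrm{Sym}(p)$ contains $\mathrm{Alt}(p)$.

*The imprimitive case.* Take a nontrivial block system, and let $K$ be the kernel of the action on its blocks. Every point fixed by $\gamma$ lies in a block that $\gamma$ preserves. If $\phi(K)=1$, we apply induction to the action on the blocks, and are done.

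Otherwise $\phi(K)\supseteq\mathrm{Alt}(p)$. For a block $B$, let $G_B$ and $G_{(B)}$ be its setwise and pointwise stabilizers, and put $K_{(B)}=K\cap G_{(B)}$. The groups $K_{(B)}$ are normal in $K$, are conjugate in $G$, and have trivial intersection. If one of them had a nontrivial image, all their images would contain $\mathrm{Alt}(p)$, contrary to $(\ast)$. Hence $\phi(K_{(B)})=1$.

Both $K$ and $G_{(B)}$ are normal in $G_B$, so $[K,G_{(B)}]\le K_{(B)}$. Thus $\phi(G_{(B)})$ centralizes $\mathrm{Alt}(p)$ and is trivial. The induction hypothesis now applies to $G_B$ acting on $B$, for every block $B$ preserved by $\gamma$. Summing over these blocks gives the bound.

*The primitive case.* Some power of $\gamma$ has order $p$, and it fixes every point that $\gamma$ fixes. By Theorem 2, only the product actions listed there remain. Put $K=G\cap\mathrm{Sym}(r)^t$.

If $\phi(K)=1$, then $\phi$ factors through the action on the $t$ coordinates. So $\gamma$ has a cycle of length at least $p$ on the coordinates. In a fixed tuple, one entry determines all entries along this cycle. The fraction of fixed tuples is therefore at most $2^{1-p}\le(p+1)^{-1/2}$.

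Otherwise $\phi(K)\supseteq\mathrm{Alt}(p)$. Then $K$ is not solvable, so $r\ge5$. Since $K/\mathrm{Alt}(r)^t$ is abelian and $\mathrm{Alt}(r)^t$ is perfect, $\phi(\mathrm{Alt}(r)^t)=\mathrm{Alt}(p)$. By primitivity, $G$ is transitive on the coordinates, so $\mathrm{Alt}(r)^t$ is a minimal normal subgroup of $G$. Hence $\phi$ is injective on it, which forces $t=1$ and $r=p$. Now $\gamma$ is a $p$-cycle on $[p]$, and fixes no $\ell$-subset. ∎

**Proof of Lemma 4.** Put $W=W(X)$ and $h=pb$. An interval $I$ of depth less than $d$ has $b$ children $I_1<\dots<I_b$ of the next depth. Call $I$ *rich* if each child contains at least $h$ elements of $W$. Let $S$ be the number of pairs consisting of a token and a rich interval that contains its height.

*Step 1: relating $S$ to the spread.* Choose a constant $r$ with $b^{r-1}\ge h$. Write $\mu_l=\mu_l(W)$, and put $\mu_l=0$ for $l>d$. If an interval of depth $l\le d-r$ is not rich, then one of its subintervals of depth $l+r$ misses $W$. So the fraction of intervals of depth $l$ that meet $W$ but are not rich is at most $b^r(\mu_l-\mu_{l+r})$. For $l>d-r$ this bound is trivial. Summing over $l$ gives
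$$S\ge k\bigl(D(W)-rb^r\bigr).$$
Since $b=(b/28)^\theta$, it remains to prove
$$(b/28)^S\le3^k|\mathcal N|.\tag{3}$$

*Step 2: a random program.* Reserve a distinct scratch vertex $z_J$ for every interval $J$. There are fewer than $2m$ intervals, so this is possible. Enumerate the vertices of $T$ as $r_1,\dots,r_k$; we will use them as places for permuted tokens. Choose heights $\eta_1,\dots,\eta_k$ independently and uniformly.

For an idempotent $E$, put $E*v=(EvE)^\kappa$, and read iterated products from left to right. By (I2), a macrostate fixed by $E*v$ is fixed by $E$.

Start with the empty program $E$. For $t=1,\dots,k$, and for each rich interval $I\ni\eta_t$ in order of increasing depth, perform a *move* $(t,I)$ as follows. For $c<b$, let $i_1>\dots>i_h$ be the $h$ largest elements of $W\cap I_{c+1}$. For a word $\lambda=\alpha_1\cdots\alpha_u$ over $[p]$ with $0\le u\le h$, define
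$$E[c,\lambda]=E*\mathrm{copy}(r_t,z_{I_c})*\mathrm{copy}(\langle i_1,\alpha_1\rangle,r_t)*\cdots*\mathrm{copy}(\langle i_u,\alpha_u\rangle,r_t).$$
Put $E[b,\lambda]=E$. A *random word* $\lambda$ has length uniform in $\{0,\dots,h-1\}$ and independent uniform letters. The move takes the index $c$ with $\eta_t\in I_c$ and a fresh random word $\lambda$, and replaces $E$ by $E[c,\lambda]$.

We reveal the digits of $\eta_t$ one at a time. Then, given everything that precedes a move, its index $c$ is uniform in $[b]$. Let $E^*$ be the final program.

*Step 3: choosing an outcome.* Fix a macrostate $s$ of $\mathcal N$ and consider one move.

- A pair $(c,\lambda)$ with $c<b$ and $|\lambda|<h$ is *blind* for $s$ if $E[c,\lambda\alpha]$ fixes $s$ for every $\alpha\in[p]$. In that case $E[c,\lambda]$ fixes $s$ too.
- An index $c<b$ is *good* if $(c,\lambda)$ is blind with probability at least $1/b$ for a random word $\lambda$.
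- The move is *inner* for $s$ if there are at least two good indices below its actual index and at least two above it.

We claim that, given the past,
$$\Pr\bigl[E[c,\lambda]\text{ fixes }s\text{ and the move is not inner}\bigr]\le7/b.\tag{4}$$

First fix $c<b$, and draw $\alpha_1,\dots,\alpha_h$ independently and uniformly. Call $u<h$ *critical* if $E[c,\alpha_1\cdots\alpha_u]$ fixes $s$ but $(c,\alpha_1\cdots\alpha_u)$ is not blind. After a critical $u$, the next extension fails to fix $s$ with probability at least $1/p$, and then all later extensions fail too. So the expected number of critical lengths is at most $p$. A random word therefore fixes $s$ without being blind with probability at most $p/h=1/b$.

It follows that the indices $c<b$ that are not good contribute at most $2/b$ to (4). At most four good indices give a move that is not inner, and these contribute at most $4/b$. The index $b$ contributes at most $1/b$. This proves (4).

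Give a move weight $0$ if its new program does not fix $s$. Otherwise give it weight $1/2$ if it is inner, and $b/14$ if it is not. By (4), the conditional expectation of each weight is at most $1$. The product $Z_s$ of all weights thus has expectation at most $1$.

The probability that every height occurs exactly $g$ times among the $\eta_t$ is
$$\frac{k!}{(g!)^m\,m^k}\ge\frac{k!}{k^k}\ge3^{-k}.$$
Hence some outcome with this property has $\sum_sZ_s\le3^k|\mathcal N|$. Fix such an outcome. It has exactly $S$ moves.

Enumerate the tokens as $a_1,\dots,a_k$ so that $a_t$ has height $\eta_t$. Let $P$ be a program for the partial injection that sends each $a_t$ to $r_t$ and fixes the slots. For $x\in X$, put $s_x=x\cdot PE^*$. This macrostate is fixed by $E^*$, and hence by all the intermediate programs.

If, for some $x$, at most $S/b$ moves are inner for $s_x$, then
$$3^k|\mathcal N|\ge Z_{s_x}\ge b^{S-S/b}\,14^{-S}\ge(b/28)^S,$$
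because $b^{1/b}\le2$. This is (3). So suppose that, for every $x\in X$, more than $S/b$ moves are inner for $s_x$. We derive a contradiction.

*Step 4: two places that are often blind together.* By averaging, there is a rich interval $I$ with the following property. With $U=\{t:\eta_t\in I\}$, the move $(t,I)$ is inner for $s_x$ for at least a fraction $1/b$ of the pairs $(x,t)\in X\times U$. Write $c(t)$ for the actual index of this move, and $E_t[\cdot,\cdot]$ for the programs defined at it.

Choose uniform $c_0,c_1,c_2\in[b]$ and random words $\lambda_0,\lambda_1,\lambda_2$, all independently. Let $X_t$ be the set of $x\in X$ such that
$$c_0+1<c(t)<c_1<c_2<b\tag{5}$$
and all three pairs $(c_0,\lambda_0)$, $(c_1,\lambda_1)$, $(c_2,\lambda_2)$ are blind for $s_x$ at the move $(t,I)$. If this move is inner for $s_x$, then some good indices satisfy (5), so $x\in X_t$ with probability at least $b^{-6}$. We can therefore fix the six choices so that the sets $X_t$, for $t\in U$, have mean density $\xi\ge b^{-7}$ in $X$.

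By the Cauchy–Schwarz inequality, the mean density of $X_t\cap X_{t'}$ over $(t,t')\in U^2$ is at least $\xi^2$. The pairs with $t=t'$ contribute $\xi/|U|\le\xi^2/2$ to this mean, since $|U|\ge g\ge2b^7$. So there are $t\ne t'$ for which $Y=X_t\cap X_{t'}$ satisfies
$$|Y|\ge\frac{|X|}{2b^{14}}>\frac{|X|}{\sqrt{p+1}}.\tag{6}$$
In particular, (5) holds for both $t$ and $t'$.

*Step 5: an unnoticed transposition.* Let $i$ be the $(|\lambda_0|+1)$-th largest element of $W\cap I_{c_0+1}$. For distinct $\alpha,\beta\in[p]$, put
$$v_{\alpha\beta}=P\,E^*\;E_t[c_1,\lambda_1]\;E_{t'}[c_2,\lambda_2]\;E_t[c_0,\lambda_0\alpha]\;E_{t'}[c_0,\lambda_0\beta].$$
By blindness,
$$x\cdot v_{\alpha\beta}=s_x=x\cdot v_{\beta\alpha}\qquad\text{for all }x\in Y.\tag{7}$$

We now describe the graph of $v_{\alpha\beta}$. No edge starts at a scratch vertex, because of $P$. After $P$, the program consists of copy operations only, so no edge is accepting and no path is lost. Each actual move for a place $r_u$ copies into $r_u$ only slots higher than $\eta_u$. This gives the following facts.

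1. Each slot is reached only from itself.
2. For $u\notin\{t,t'\}$, the place $r_u$ is reached from $a_u$, and otherwise only from higher slots.
3. The vertex $z_{I_{c_1}}$ is reached from $a_t$, and otherwise only from vertices higher than $a_t$. Indeed, it receives two kinds of copies. The first come from places $r_u$ with $\eta_u\in I_{c_1}$; by (5), these have $u\notin\{t,t'\}$ and $\eta_u>\eta_t$. The second come from $r_t$ during the factor $E_t[c_1,\lambda_1]$; up to the end of that factor, $r_t$ has received only $a_t$ and higher slots. In the same way, $z_{I_{c_2}}$ is reached from $a_{t'}$, and otherwise only from higher vertices.
4. The place $r_t$ is reached from $\langle i,\alpha\rangle$, and otherwise only from vertices higher than $i$. Here we use $\eta_t>i$, which follows from (5). In the same way, $r_{t'}$ is reached from $\langle i,\beta\rangle$, and otherwise only from higher vertices.

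Let $B$ be a program for the partial injection
$$r_t\mapsto\langle i,\alpha\rangle,\quad r_{t'}\mapsto\langle i,\beta\rangle,\quad z_{I_{c_1}}\mapsto a_t,\quad z_{I_{c_2}}\mapsto a_{t'},\quad r_u\mapsto a_u\ \ (u\notin\{t,t'\}),$$
which also fixes all slots other than $\langle i,\alpha\rangle$ and $\langle i,\beta\rangle$. By facts 1–4, both $v_{\alpha\beta}B$ and $v_{\beta\alpha}B$ are valid. Their images under $\phi_i$ are the identity and the transposition $(\alpha\ \beta)$, respectively.

By (7), the element $(e\,v_{\beta\alpha}B\,e)(e\,v_{\alpha\beta}B\,e)^{-1}$ of $G$ fixes $Y$ pointwise, and its image under $\phi_i$ is $(\alpha\ \beta)$. Neither $Y$ nor $i$ depends on $\alpha$ and $\beta$. A suitable product of these elements therefore fixes $Y$ pointwise and maps to a $p$-cycle. Since $X$ watches $i$, Lemma 3 applies to $\phi_i$ and contradicts (6). This proves (3). ∎

### A.4 Proofs in Section 4.3

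**Proof of Lemma 5.** Label each height by its digits $(i_1,\dots,i_d)$. We change the labels in $d$ rounds, so that after round $r$ they have the form $(i_1,\dots,i_{d-r};t_1,\dots,t_r)$. Round $r$ replaces the digit $i_{d-r+1}$ by a digit $t_r$. It does so through a permutation of the $b$ digits, chosen separately for each value of the other $d-1$ entries. The labelling remains a bijection after every round.

List each height at the time with digits $t_1\cdots t_d$. Bijectivity after round $d-l$ is exactly the net condition for depth $l$. The listing determines all intermediate labels, and hence all the chosen permutations. So there are at least $(b!)^{dm/b}\ge(b/3)^{dm}$ nets. ∎

**Proof of Lemma 6.** Write each order $\pi$ for which $E^\pi$ fixes $q$ as an increasing list of the tokens. Suppose that $w$ of these orders $\pi_1,\dots,\pi_w$ share a prefix and continue with distinct tokens $x_1,\dots,x_w$. It suffices to prove $2^{wm}\le|\mathcal M|\,|\mathcal N_q|$, since this bounds the branching of the prefix tree of the lists. Note that $x_j$ is the least of $x_1,\dots,x_w$ under $\pi_j$.

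Let $Z$ be a set of $m$ scratch vertices. For $C\subseteq\{x_1,\dots,x_w\}\times Z$, let $v_C$ delete all vertices outside $T$ and then execute $\mathrm{copy}(x,z)$ for every $(x,z)\in C$. We show that the pairs $(q\cdot v_C,\mathcal N_q(v_C))$ are distinct.

Suppose that $C\ne C'$ give the same pair, and that $(x_j,z)\in C'\setminus C$. Put $y=\mathrm{acc}(z)\,\mathrm{copy}(z,x_j)$. Then $v_Cy$ is neutral for $\pi_j$. Let $y'=y\,\overline{v_Cy}$, with the bar taken for $\pi_j$. By (1) and (2), the word $v_Cy'$ fixes $q$ and is rejected by $\mathcal N_q$. Hence $v_{C'}y'$ also fixes $q$ and is rejected by $\mathcal N_q$. But it has an accepting loop at $x_j$, contrary to (1) and saturation. ∎

**Proof of Lemma 7.** Let $\mathcal T$ be the set of schedules $\tau$ such that $q$ serves $(\pi,\tau)$. Let $\Delta$ be the maximum of $D(W(X))$ over the orbits $X$ in $\mathcal N_q$.

Fix $\tau\in\mathcal T$ and a layer $j$. For $0\le t<m$, let $\sigma_t$ be the prefix of $\tau$ just before time $t$ of layer $j$. Let $\Gamma_t$ be the set of heights $i$ such that the token $a=(i,j)$ does not occur in $\sigma_t$ and, for some $t'\le t$, the word $\sigma_{t'}a$ is a prefix of a schedule in $\mathcal T$. The set $\Gamma_t$ depends only on $\sigma_t$ and $\mathcal T$. A height $i$ belongs to $\Gamma_t$ during a nonempty range of consecutive times, ending when $\tau$ lists $a=(i,j)$. Call the length $\ell_a\in[m]$ of this range the *waiting time* of $a$.

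*The sets $\Gamma_t$ have spread at most $\Delta$.* Put $s=\mathcal N_q(R_{\sigma_t})$, and let $X$ be the orbit that Lemma 2 gives for $j$ and $s$. Take $i\in\Gamma_t$. Let $a=(i,j)$ and $\sigma=\sigma_{t'}$ be as in the definition of $\Gamma_t$.

Both $R_{\sigma_t}$ and $A_{\sigma a}$ fix $q$, by (I2). The program $R_{\sigma_t}$ has no accepting loop. The program $R_{\sigma_t}A_{\sigma a}$ has one at $a$, because $a$ does not occur in $\sigma_t$. By (1) and saturation,
$$s\cdot A_{\sigma a}\ne s .$$
On the other hand, $R_\sigma$ and $E_\sigma$ fix $s$, again by (I2). If $i\notin W(X)$, then $s\cdot\mathrm{mark}_a=s\cdot\mathrm{idle}_j$, and so
$$s\cdot R_\sigma\,\mathrm{mark}_a\,E_\sigma(E_\sigma\,\mathrm{idle}_j\,E_\sigma)^{\kappa-1}R_\sigma=s\cdot R_\sigma R_\sigma=s .$$
Then $A_{\sigma a}$ would fix $s$. Hence $\Gamma_t\subseteq W(X)$, and $D(\Gamma_t)\le\Delta$.

*The product of the waiting times is small.* Fix a depth $l$. If $\ell_{(i,j)}\ge2b^l$, then $i$ belongs to $\Gamma_t$ throughout the time block of length $b^l$ just before the block in which $i$ is listed. Associate with $i$ this earlier block and the interval of depth $l$ that contains $i$. By the net property, different heights receive different pairs. Each pair contributes $b^l\cdot b^{-l}=1$ to $\sum_t\mu_l(\Gamma_t)$. Therefore
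$$\sum_{t=0}^{m-1}\mu_l(\Gamma_t)\ge\bigl|\{i:\ell_{(i,j)}\ge2b^l\}\bigr| .$$
Summing over $l$ gives $m\Delta\ge\sum_i\log_b(\ell_{(i,j)}/2)$. Summing over the layers then gives
$$\prod_{a\in T}\ell_a\le2^k\,b^{k\Delta}.\tag{8}$$

*The waiting times determine the schedule.* Suppose that the prefix $\sigma_t$ has been recovered. Then $\Gamma_0,\dots,\Gamma_t$ are known. The next height is the unique $i\in\Gamma_t$ that lies in exactly $\ell_{(i,j)}$ of these sets, because every other member of $\Gamma_t$ also lies in $\Gamma_{t+1}$.

So $|\mathcal T|$ is at most the number of vectors in $[m]^T$ that satisfy (8). This gives
$$|\mathcal T|\le2^kb^{k\Delta}\sum_{\ell\in[m]^T}\prod_{a\in T}\frac1{\ell_a}\le\bigl(2(1+\ln m)\bigr)^k\,b^{k\Delta}.$$
By Lemma 4, the right side is at most $(\log n)^{O(n)}|\mathcal N_q|^\theta$. ∎
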